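# Sharp limits on Hessian reuse in primal SUMT methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Shamanskii scheme for SUMT (Sequential Unconstrained Minimization Technique) factors the Hessian of one barrier or penalty sub-problem and uses it $p$ times to approach the solution of the next. Dussault conjectured that this does as well as a Taylor extrapolation of degree $p$, whose limiting order is $\frac{p+1}{2}$. We study the best worst-case order near regular solutions, when a sub-problem counts as solved once its gradient is no larger than its parameter.**

**For the logarithmic barrier the conjecture is false: unit steps give no super-linear order. With the best nonnegative step lengths, the limiting order is exactly $2^p/(2^{p-1}+1)<2$.**

**For the quadratic loss the order grows like $\sqrt p$. Let $k$ be the integer nearest to $\sqrt{p+1}$. A schedule with two step lengths has limiting order $\min\{k,(p+1)/k\}$, and no linear recombination of the directions does better. No deterministic algorithm exceeds order $k$ using the old Hessian, first order data at the starting point, and $p-1$ values and gradients of the new penalty function. These two lower bounds use uniformly regular families of polynomial programs whose dimension grows with the order.**

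## I. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. This paper concerns the programs

$$\min f(x)\quad\text{subject to } g(x)\le 0, \tag{1}$$

$$\min f(x)\quad\text{subject to } g(x)=0, \tag{2}$$

treated by the log barrier and by the quadratic loss respectively.

The trajectories of these methods, and extrapolation along them, go back to Fiacco and McCormick [5]. A linear extrapolation followed by a Newton correction has limiting order $\frac43$ for the barrier and $2$ for the quadratic loss [2]. A second correction raises $\frac43$ to $\frac85$ [4]. Each correction needs a new factorization.

Dussault [3] showed that a Taylor extrapolation of degree $p$ reaches the limiting order $\frac{p+1}2$ with one factorization. To avoid high order derivatives, he proposed $p$ solves with the old Hessian, taking gradients of the new sub-problem as right hand sides. He stated that this is as accurate as the Taylor extrapolation for $p=2$, and conjectured the same for all $p$ [3, Sec. VI].

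Related positive results hold for primal-dual methods. Wright and Zhang [11] obtain arbitrarily high order for linear complementarity problems by reusing a factorization. Heeman and Forsgren [6] obtain limiting order $p+1$ for Taylor extrapolations under a primal-dual stopping test. Both carry the multipliers as independent variables.

We show that the primal situation is different. Let $k_p$ be the integer nearest to $\sqrt{p+1}$, and put

$$\beta_{\rm int}(p)=\frac{2^p}{2^{p-1}+1},\qquad \beta_{\rm ext}(p)=\min\Big\{k_p,\frac{p+1}{k_p}\Big\}.$$

Orders are worst-case orders over uniformly regular problems, with the stopping test of [3]. Section II gives the definitions.

- For the barrier, the proposed recurrence has limiting order 1. The best nonnegative step lengths give exactly $\beta_{\rm int}(p)$ (Section III). In particular, one factorization suffices for the orders $\frac43$ and $\frac85$.
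- For the quadratic loss, the best step lengths give exactly $\beta_{\rm ext}(p)$. Arbitrary linear combinations of the directions give no more (Sections IV and V).
- For the quadratic loss, a deterministic algorithm that starts from the same data, and then evaluates only the new penalty function and its gradient, has order at most $k_p$ (Section V). Our schedule is thus optimal among all such algorithms whenever $p+1\ge k_p^2$.

The closest work on the quadratic loss side is that of Kelner et al. [7], from which we take the idea of interleaving long and short steps. They give nearly matching gradient complexity bounds for sums of non-interacting functions of different scales. For two scales their count contains a product of two logarithms, which suggests a square root law. Their lower bound does not apply here. It requires each component to have condition number at least 2, and it gives the algorithm no Hessian. In our setting the old Hessian reduces both condition numbers to $1+o(1)$, the scales interact, and the hard function must be the penalty function of a regular program.

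Our lower bounds for the quadratic loss use the chain and rotation techniques of [8], [1]. As in the theory of maximal order [10], the hard problem may depend on the current accuracy. The new ingredient is a chain in which the constraints cancel the couplings of the objective exactly.

## II. SUMT with a frozen Hessian

### A. The two sub-problems

For (1) and (2) respectively, let

$$\phi(x,\rho)=f(x)-\rho\sum_i\log(-g_i(x)),\qquad \phi(x,\rho)=f(x)+\frac{\|g(x)\|^2}{2\rho}.$$

Put $\Phi=\nabla_x\phi$. The multiplier estimates are $y_i=-\rho/g_i(x)$ and $y=g(x)/\rho$. The Lagrangian is $\mathcal L=f+y^tg$, and $A(x)$ is the Jacobian of the constraints active at the solution $x^*$.

We call $x^*$ *regular* if $f$ and $g$ are $\mathcal C^3$ near $x^*$, $A(x^*)$ has full row rank, and the second order sufficient conditions hold, with strict complementarity for (1). A *regular family* is a set of problems of the same dimensions for which these conditions hold uniformly. This means a common neighborhood size, common bounds on the derivatives up to order three, and common nondegeneracy constants.

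All asymptotic notation refers to $\rho\to0$ with $p$ fixed, and is uniform over the family. We write $a\sim b$ when $a/b\to1$.

### B. Common properties

We use the following consequence of the implicit function theorem [5], [3, Thm. 2.1]. For small $\rho>0$ and small $r$, the equation $\Phi(x,\rho)=r$ has a unique solution $x(\rho,r)$ in a fixed small neighborhood of $x^*$. This solution and its multiplier estimate extend to $\mathcal C^2$ functions of $(\rho,r)$ near $(0,0)$, where they equal $x^*$ and $y^*$.

A point of that neighborhood is *$\rho$-acceptable* if $\|\Phi(x,\rho)\|\le\rho$ and, for (1), it is strictly feasible. Such a point satisfies $x-x^*=\mathcal O(\rho)$.

Let $x_0$ be $\rho$-acceptable, and let $\sigma=o(\rho)$ be the next parameter, called $\rho^+$ in [3]. Put

$$\kappa=\rho/\sigma,\qquad x^+=x(\sigma,0),\qquad H=\nabla_x\Phi(x_0,\rho),\qquad A_0=A(x_0).$$

Then $H=W_0+A_0^tDA_0/\rho$ with $W_0=\nabla^2_{xx}\mathcal L(x^*,y^*)+\mathcal O(\rho)$. For (2), $D=I$. For (1), $D$ is the diagonal matrix of the squared active multiplier estimates at $x_0$.

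*Lemma 2.1:* If $A$ and $A'$ both equal $A_0+\mathcal O(\rho)$, then

$$H^{-1}=\mathcal O(1),\qquad H^{-1}A^t=\mathcal O(\rho),\qquad A'H^{-1}A^t=\rho D^{-1}+\mathcal O(\rho^2).$$

*Proof:* By regularity, $\begin{pmatrix}W_0&A_0^t\\A_0&-\rho D^{-1}\end{pmatrix}$ has a bounded inverse. The blocks of this symmetric inverse are $H^{-1}$, $H^{-1}A_0^tD/\rho$ and $DA_0H^{-1}A_0^tD/\rho^2-D/\rho$. This proves the claims for $A=A'=A_0$. The general case follows by expanding the products. ■

### C. Terminology

Given points $x_1,x_2,\dots$, define

$$d_0=-H^{-1}\big(\Phi(x_0,\rho)+(\sigma-\rho)\nabla_\rho\Phi(x_0,\rho)\big),\qquad d_j=-H^{-1}\Phi(x_j,\sigma)\quad(j\ge1).$$

The vector $d_0$ is the linear extrapolation, so Taylor's theorem gives

$$x_0+d_0=x^++\mathcal O(\rho^2). \tag{3}$$

For the barrier, $\Phi$ is affine in $\rho$ and $d_0=-H^{-1}\Phi(x_0,\sigma)$.

We consider three classes of schemes with $p$ steps. Each returns $x_p$.

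- A *damped scheme* sets $x_{j+1}=x_j+\alpha_jd_j$ with $\alpha_j\ge0$. For the barrier, the iterates must be strictly feasible, and $\alpha_j\equiv1$ is the recurrence of [3, Sec. VI].
- A *span scheme* picks any $x_{j+1}\in x_0+\operatorname{span}(d_0,\dots,d_j)$. This covers conjugate gradient and BFGS corrections preconditioned by $H$.
- A *black box scheme* is any deterministic algorithm that receives $\rho,\sigma,x_0,H$ and the values and first derivatives of $f$ and $g$ at $x_0$. It then evaluates $\phi(\cdot,\sigma)$ and $\Phi(\cdot,\sigma)$ at points $x_1,\dots,x_{p-1}$, chosen adaptively.

In the first two classes, the coefficients may depend on the problem in any way.

A scheme *attains order* $b>1$ if the following holds on every regular family: for all small $\rho$, with $\sigma=\rho^b$, every $\rho$-acceptable $x_0$ yields a $\sigma$-acceptable $x_p$. Repeating it then gives R-order at least $b$ per factorization. The *limiting order* of a class is the supremum of the orders attained, or 1 if there are none.

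We call a step *long* if $\alpha_j=1$ and *short* if $\alpha_j=1/\kappa$.

## III. The log barrier

*Theorem 3.1:* Let $p\ge2$ and $\beta=\beta_{\rm int}(p)$.

1) One long step followed by $p-1$ short steps attains every order $1<b<\beta$.

Moreover, there is a fixed regular problem (1) on which the following hold for small $\rho$ and every $\rho$-acceptable $x_0$.

2) If $\sigma\le\rho^\beta$, every damped scheme has $\|\Phi(x_p,\sigma)\|\ge c\rho^\beta$, where $c>0$ is a constant.
3) If $\sigma=o(\rho)$, then $p$ long steps either leave the interior of the feasible set or end at a point that is not $\sigma$-acceptable.

Thus damped schemes have limiting order $\beta_{\rm int}(p)$, and the undamped scheme has limiting order 1.

### A. Proof of the first claim

Let $Y$ be the diagonal matrix of the active multipliers at $x^+$, so that $D=Y^2+\mathcal O(\rho)$. For active $i$, put $\varepsilon_i=g_i(x)/g_i(x^+)-1$.

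Suppose that $x-x^+=\mathcal O(\rho^2)$, as holds for $x_1$ by (3). Since $g_i(x^+)=-\sigma/Y_{ii}$, we have $\varepsilon=\mathcal O(\rho^{2-b})=o(1)$. Hence $x$ is strictly feasible. Its active multiplier estimates are $Y_{ii}/(1+\varepsilon_i)$, so

$$\Phi(x,\sigma)=-A(x)^tY\big(\varepsilon+\mathcal O(\|\varepsilon\|^2)\big)+\mathcal O(\rho^2).$$

By Lemma 2.1, the short step $\Delta$ from $x$ is $\mathcal O(\sigma\|\varepsilon\|+\sigma\rho)=\mathcal O(\rho^2)$, so the supposition persists. Let $A'$ be the mean of $A$ along the step. The active constraints change by

$$A'\Delta=\sigma\big(Y^{-1}\varepsilon+\mathcal O(\|\varepsilon\|^2+\rho\|\varepsilon\|+\rho^2)\big).$$

The new value of $\varepsilon$ is therefore $\mathcal O(\|\varepsilon\|^2+\rho^2)$. After $p-1$ short steps,

$$\Phi(x_p,\sigma)=\mathcal O\big(\rho^2+\rho^{2^{p-1}(2-b)}\big),$$

which is $o(\rho^b)$ for $b<\beta$. ■

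### B. Proof of the other claims

Take $n=3^p$ and $c_i=4i$, and consider

$$\min\sum_{i=1}^n x^{(i)}\quad\text{subject to}\quad -x^{(i)}\exp(-c_ix^{(i)})\le0,\quad 1\le i\le n. \tag{4}$$

The solution $x^*=0$ is regular. We have $\Phi_i(x,\sigma)=\lambda_i-\sigma/x^{(i)}$ with $\lambda_i=1+\sigma c_i$. The matrix $H^{-1}$ is diagonal, with entries $h_i=(x_0^{(i)})^2/\rho$.

Put $u_i=\kappa x^{(i)}/(h_i\lambda_i)$ and $\theta_i=\rho/(h_i\lambda_i^2)$. Then $\Phi_i(x,\sigma)=\lambda_i(1-\theta_i/u_i)$, and a step of length $\alpha=\gamma/\kappa$ becomes

$$u_i'=u_i-\gamma+\gamma\theta_i/u_i. \tag{5}$$

Let $r=\Phi(x_0,\rho)$, so that $|r_i|\le\rho$. Then

$$\sqrt{\theta_i}=1+\rho c_i-r_i+\mathcal O(\sigma),$$

and $u_i=\kappa\sqrt{\theta_i}$ at $x_0$. Thus $\theta_i=1+\mathcal O(\rho)$. The initial $u_i$ exceed 4 and differ pairwise by at least $\rho^2/\sigma$.

At a $\sigma$-acceptable point, all the $u_i$ equal $1+\mathcal O(\rho)$. The next lemma limits how fast they can be brought together.

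*Lemma 3.2:* In (5), let $\gamma\ge0$ and let all $u_i,u_i'$ be positive. Divide the indices into three groups:

- (a) $u_i\ge4$;
- (b) $u_i<4$ and $u_i/\theta_i\ge\sqrt\gamma$;
- (c) $u_i<4$ and $u_i/\theta_i<\sqrt\gamma$.

Suppose that $i$ and $l$ are in the same group and $|u_i-u_l|\ge\eta$, where $\eta\le1$ and $\rho=o(\eta)$. Then $|u_i'-u_l'|$ is at least $\eta/2$ in group (a), and at least $\eta^2/20-\mathcal O(\rho)$ in the other groups. If $\gamma\ge50$, it is at least $\eta/3$ in every group.

*Proof:* Let $T(u)=u-\gamma+\gamma/u$, so that

$$T(u)-T(\tilde u)=(u-\tilde u)\big(1-\gamma/(u\tilde u)\big).$$

In group (a), $u_i'>0$ forces $\gamma<\frac32u_i$. Hence $u_i'=T(u_i)+\mathcal O(\rho)$ and $1-\gamma/(u_iu_l)\ge\frac58$, which gives the first bound.

In the other groups, put $\bar u_i=u_i/\theta_i<5$. Then $u_i'=T(\bar u_i)+\mathcal O(\rho)$ and $|\bar u_i-\bar u_l|\ge\eta/2$. Both points lie on the same side of $\sqrt\gamma$, so

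$$|1-\gamma/(\bar u_i\bar u_l)|\ge|\bar u_i-\bar u_l|/5.$$

If $\gamma\ge50$, the left side is also at least 1. ■

We now prove claim 2. In the first step all indices are in group (a), so the pairwise gaps at $x_1$ are at least $\rho^{2-\beta}/2$. In each of the next $p-2$ steps, retain the largest group among the indices retained so far. Each such step at worst squares the gap, up to a constant factor. The $\mathcal O(\rho)$ terms are negligible because $2^{p-2}(2-\beta)=\beta/2<1$. At $x_{p-1}$, at least four indices remain, with gaps at least $\eta=c'\rho^{\beta/2}$.

Consider the last step. If two of these indices are in group (a), one of them has $|u_i'-\theta_i|\ge\eta/5$. Otherwise three of them have $u_i<4$, and one of these three is at distance at least $\eta/3$ from both 1 and $\gamma$. For that index,

$$|u_i'-\theta_i|=\frac{|u_i-\theta_i|\,|u_i-\gamma|}{u_i}\ge\frac{\eta^2}{48}.$$

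In both cases, $|\Phi_i(x_p,\sigma)|\ge|1-\theta_i/u_i'|\ge c\rho^\beta$.

For claim 3, every step has $\gamma=\kappa\ge50$. Retaining the largest group each time leaves two indices whose final gap is at least $3^{-p}\min\{1,\rho^2/\sigma\}$. The ratio of this gap to $\rho$ tends to infinity, so $x_p$ is not acceptable. ■

*Remark 3.1:* One variable already contradicts the estimates stated for $p=2$ in [3]. In (4), take $n=1$, $c_1=1$, $x_0=\rho/(1+\rho)$ and $\sigma=\rho^b$ with $1<b<\frac32$. Long steps give $x_1=(\sigma+\rho^2)/(1+\rho)^2$, and then

$$x_2-x^+\sim-\rho^3/\sigma,\qquad \Phi(x_2,\sigma)\sim-\rho^3/\sigma^2.$$

Proposition 6.1 and Corollary 6.2 of [3] would give $\mathcal O(\rho^3)$ and $\mathcal O(\rho^3/\sigma)$. The argument there uses a Taylor remainder of $\Phi$, whose derivatives are unbounded as $\rho\to0$. The results of [3] on true Taylor extrapolations are not affected.

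## IV. Long and short steps for the quadratic loss

The eigenvalues of $H^{-1}\nabla_x\Phi(x^+,\sigma)$ cluster around 1 and $\kappa$. A long step gains a factor $\rho$ on the first cluster and loses a factor $\kappa$ on the second. Short steps make up the loss, at a factor $\rho$ each. Order $b$ thus calls for about $b$ long steps, each followed by about $b$ short ones.

*Theorem 4.1:* Let $k\ge1$ be an integer, $k<b<k+1$ and $p=\lfloor(k+1)b\rfloor$. Take long steps at the indices

$$j_i=i+\lceil ib\rceil,\qquad 0\le i\le k-1,$$

and short steps at all other indices $j<p$. For the quadratic loss, this scheme attains order $b$.

To get this exact count, we need a measure of the error in the second cluster that is unaffected, to first order, by the error in the first. Let $y^+=g(x^+)/\sigma$, $A=A(x^+)$ and $W=\nabla^2_{xx}\mathcal L(x^+,y^+)$.

*Lemma 4.2:* There is an $m\times n$ matrix $R=\mathcal O(1)$ such that $C=A+\sigma R$ satisfies

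$$CH^{-1}(W-A^tR)=0,\qquad CH^{-1}=\mathcal O(\rho),\qquad CH^{-1}A^t=\rho I+\mathcal O(\rho^2).$$

*Proof:* By Lemma 2.1, the two estimates hold for every bounded $R$. The continuous map $R\mapsto(CH^{-1}A^t)^{-1}CH^{-1}W$ therefore equals $AH^{-1}W/\rho+o(1)$, uniformly on bounded sets. Since $AH^{-1}W/\rho$ is bounded, the map sends a fixed ball into itself for small $\rho$. Brouwer's theorem provides a fixed point. ■

Define $e=x-x^+$ and $z=g(x)-g(x^+)+\sigma Re$.

*Lemma 4.3:* Suppose that $e=\mathcal O(\tau)$ and $z=\mathcal O(\zeta)$, where $\zeta\le\tau\le\rho^2$. Then $\Phi(x,\sigma)=\mathcal O(\tau+\zeta/\sigma)$. A step along $d=-H^{-1}\Phi(x,\sigma)$ gives new values $e',z'$ with the following bounds.

1) For a short step, $e'=\mathcal O(\tau)$ and $z'=\mathcal O(\rho\zeta+\tau^2/\kappa)$.
2) For a long step with $\kappa\zeta\le\rho\tau$, $e'=\mathcal O(\rho\tau)$ and $z'=\mathcal O(\kappa\zeta+\tau^2)$.

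*Proof:* The bound on $\Phi$ follows from

$$\begin{aligned}\Phi(x,\sigma)&=\nabla_x\mathcal L(x,y^+)+A(x)^t(z/\sigma-Re)\\&=(W-A^tR)e+A^tz/\sigma+\mathcal O(\tau^2+\tau\zeta/\sigma).\end{aligned} \tag{6}$$

Since $A_0e=z+\mathcal O(\rho\tau)$, Lemma 2.1 gives

$$e-H^{-1}(W-A^tR)e=H^{-1}(W_0-W+A^tR)e+H^{-1}A_0^tA_0e/\rho=\mathcal O(\rho\tau+\zeta).$$

Multiplying (6) by $-H^{-1}$ and by $-CH^{-1}$, we obtain

$$d=-e+\mathcal O(\rho\tau+\kappa\zeta),\qquad Cd=-\kappa z+\mathcal O(\rho\kappa\zeta+\rho\tau^2).$$

The bounds on $e'$ follow. In both cases the step stays within $\mathcal O(\tau)$ of $x^+$, where the Jacobian of $z$ is $C+\mathcal O(\tau)$. Hence

$$z'=z+\alpha Cd+\mathcal O(\tau\|\alpha d\|).$$

It remains to insert $\alpha d=\mathcal O(\tau/\kappa+\zeta)$ for the short step, and $d=\mathcal O(\tau)$ for the long step. ■

*Proof of Theorem 4.1:* All the long steps occur, because $j_{k-1}+1<k+1+(k-1)b<(k+1)b$. For $1\le j\le p$, let $i\le k-1$ be the largest index with $j_i<j$. We show by induction that $x_j$ satisfies the hypothesis of Lemma 4.3 with

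$$\tau=\rho^{i+2},\qquad\zeta=\rho^{\,j+1-ib}.$$

The inequality $\zeta\le\tau$ holds because $j\ge j_i+1$. The case $j=1$ is (3).

Suppose that step $j$ is short. Then $j<(i+1)(b+1)$. This follows from $j<j_{i+1}$ if $i<k-1$, and from $j\le(k+1)b-1$ if $i=k-1$. Consequently $\tau^2/\kappa=\rho^{2i+3+b}\le\rho\zeta$. The new bounds are $\tau$ and $\rho\zeta$, as required.

Suppose that $j=j_{i+1}$. The exponent of $\kappa\zeta=\rho^{\,j+2-(i+1)b}$ lies in $[i+3,i+4)$, so $\tau^2\le\kappa\zeta\le\rho\tau$. The new bounds are $\rho\tau$ and $\kappa\zeta$, again as required.

At $j=p$ we get $\Phi(x_p,\sigma)=\mathcal O(\rho^{k+1}+\rho^{\,p+1-kb})=o(\rho^b)$. ■

## V. Lower bounds for the quadratic loss

*Theorem 5.1:* If $p+1<b\lceil b\rceil$, no span scheme with $p$ steps attains order $b$.

*Theorem 5.2:* Let $k\ge1$ be an integer and $b>k$. If $p<k(k+1)$, no black box scheme with $p$ steps attains order $b$. If $p<k^2$, the problems on which it fails can be chosen so that $\|x_p-x^*\|\ge\rho^k/2$.

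The last statement shows that the square root law persists if acceptability is replaced by the weaker requirement $x_p-x^*=\mathcal O(\sigma)$.

*Corollary 5.3:* For the quadratic loss, damped schemes and span schemes have limiting order exactly $\beta_{\rm ext}(p)$. The limiting order of black box schemes lies between $\beta_{\rm ext}(p)$ and $k_p$. It equals $k_p$ when $p+1\ge k_p^2$.

*Proof:* The integer $k_p$ is characterized by $k_p(k_p-1)<p+1\le k_p(k_p+1)$. Hence $b\lceil b\rceil<p+1$ for $1<b<\beta_{\rm ext}(p)$, and $b\lceil b\rceil>p+1$ for $b>\beta_{\rm ext}(p)$. The scheme of Theorem 4.1, padded with null steps, belongs to all three classes. Theorems 5.1 and 5.2 give the upper limits. ■

### A. The hard problems

In the problems below, the objective couples variables $v_1,\dots,v_k$ in a chain, and $|v_l|\sim\rho^l$ at the solution. In $\phi(\cdot,\sigma)$ the constraints cancel these couplings. A scheme can then pass from $v_l$ to $v_{l+1}$ only through about $b$ auxiliary variables, one at a time.

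Fix an integer $k\ge1$, a number $b>k$, and $\sigma=\rho^b$. The variables are

$$s=(s_1,\dots,s_k),\qquad v=(v_2,\dots,v_k),\qquad w=(w_{l,j}),\quad 1\le l\le k,\ 1\le j\le L_l.$$

The symbol $v_1$ stands for $s_1$, and $\bar w_l$ stands for $w_{l,L_l}$. The lengths $L_l$ and the weights $\omega_l\in(0,1]$ are specified below.

Each *link* $l$ has linear forms $a_{l,j}$ and a polynomial $\pi_l$ in an indeterminate $S$. There are two types.

- A *plain link* has $a_{l,1}=v_l$ and $a_{l,j}=w_{l,j-1}$ for $j\ge2$. We put $\pi_l(S)=S^{L_l}v_l$.
- A *mixed link*, for $l\ge2$ and $L_l\ge2$, has $a_{l,1}=\bar w_{l-1}$, $a_{l,2}=w_{l,1}+(\rho/\omega_{l-1})v_l$, and $a_{l,j}=w_{l,j-1}$ for $j\ge3$. We put $\pi_l(S)=S^{L_l}\bar w_{l-1}+(\rho/\omega_{l-1})S^{L_l-1}v_l$.

For both types, telescoping gives

$$\sum_{j=1}^{L_l}S^{L_l-j}(w_{l,j}-Sa_{l,j})=\bar w_l-\pi_l(S). \tag{7}$$

Let $\pi_l[\rho,S]$ be the polynomial $(\pi_l(S)-\pi_l(\rho))/(S-\rho)$. Put $t_l=\omega_ls_{l+1}v_{l+1}$ for $l<k$, and $t_k=0$. The program is

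$$\begin{aligned}f&=\sum_l s_l+\tfrac12\|v\|^2+\frac1\sigma\sum_{l<k}t_l\,\pi_l(\rho),\\ g_{l,0}&=s_l-\rho+t_l\,\pi_l[\rho,s_l],\\ g_{l,j}&=w_{l,j}-s_la_{l,j}+s_l^{L_l-j}t_l\qquad(1\le j\le L_l).\end{aligned} \tag{8}$$

Let $N=k+\sum_lL_l$. We use two choices of parameters.

*1) The plain problem:* All links are plain, $L_l=k$ and $\omega_l=\sigma/\rho^k$. Thus $N=k(k+1)$.

*2) The mixed problem:* Here $k<b\le k+1$. Link 1 is plain and the others are mixed. Put $\omega_0=1$ and

$$L_l=\lfloor lb\rfloor-\lfloor(l-1)b\rfloor,\qquad \omega_l=\rho^{\,lb-\lfloor lb\rfloor}\in(\rho,1]\qquad(1\le l<k).$$

Choose $L_k$ so that $N$ is the largest integer strictly below $(k+1)b$. Then $L_k\ge2b-k-1>k-1$, so every $L_l$ is at least $k$.

In both problems, for $l<k$,

$$\frac{\omega_l\pi_l(\rho\xi)}{\sigma}=\begin{cases}\xi^{L_l}v_l&\text{for a plain link,}\\ \xi^{L_l-1}v_l+\omega_{l-1}\xi^{L_l}\bar w_{l-1}&\text{for a mixed link.}\end{cases} \tag{9}$$

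Hence $f$ and $g$ are polynomials whose degrees and coefficients are bounded as $\rho\to0$.

Take $x_0=0$. There $g_{l,0}=-\rho$ and the other constraints vanish. The Jacobian of $g$ is the projection on $(s,w)$, and the Hessians of the $g_{l,0}$ are zero. It follows that $\Phi(0,\rho)=0$, so $x_0$ lies exactly on the trajectory. Also

$$H=I\ \text{ on } v,\qquad H=I/\rho\ \text{ on }(s,w), \tag{10}$$

with no off-diagonal blocks.

With the multipliers $g(0)/\rho$, the origin satisfies the optimality conditions of (8) up to $\mathcal O(\rho)$, and the reduced Hessian is $I$. The inverse function theorem gives a solution $x^*=\mathcal O(\rho)$. As $\rho$ ranges over small values, these problems form a regular family.

Now expand $\sigma\phi=\sigma f+\frac12\|g\|^2$. By (7), the terms of link $l$ that are linear in $t_l$ have total coefficient

$$\pi_l(\rho)+\big(\pi_l(s_l)-\pi_l(\rho)\big)+\big(\bar w_l-\pi_l(s_l)\big)=\bar w_l.$$

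This is the announced cancellation. With $Q_l=\frac12\pi_l[\rho,s_l]^2+\frac12\sum_js_l^{2(L_l-j)}$, we get

$$\sigma\phi(x,\sigma)=\sigma\sum_ls_l+\frac\sigma2\|v\|^2+\sum_l\Big[\tfrac12(s_l-\rho)^2+\tfrac12\sum_j(w_{l,j}-s_la_{l,j})^2+t_l\bar w_l+t_l^2Q_l\Big]. \tag{11}$$

### B. Acceptable points use the last variable

*Lemma 5.4:* In both problems, $|v_k|\sim\rho^k$ at $x^*$. For small $\rho$, every $\sigma$-acceptable point has $\bar w_k\ne0$.

*Proof:* Near the origin the feasible set is a graph over $v$. For $v=\mathcal O(\rho)$, the functions $s(v)$ and $w(v)$ are $\mathcal O(\rho)$ and have bounded derivatives. On this set, write $\approx$ when two functions of $v$ and their first derivatives agree up to $\mathcal O(\sigma)$.

Let $l<k$. By (9), the functions $\omega_l\pi_l(s_l)$ and $t_l\pi_l[\rho,s_l]$ and their gradients are $\mathcal O(\sigma)$ when $x=\mathcal O(\rho)$. So $g_{l,0}=0$ gives $s_l\approx\rho$, while $s_k=\rho$ exactly. The other constraints and (7) give $\bar w_l=\pi_l(s_l)-t_l\sum_js_l^{2(L_l-j)}$. Therefore

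$$\omega_l\bar w_l\approx-\mu_lv_{l+1}, \tag{12}$$

with constants $\mu_l=\mathcal O(\rho)$. Substituting in $f$ and using (9) at $\xi=1$, we find

$$f\approx k\rho+\tfrac12\|v\|^2+\sum_{l<k}\rho_lv_lv_{l+1},$$

where $v_1$ is replaced by $\rho$ and the $\rho_l=\rho(1+\mathcal O(\rho))$ are constants.

Stationarity at $x^*$ reads $v_l+\rho_{l-1}v_{l-1}+\rho_lv_{l+1}=\mathcal O(\sigma)$ for $2\le l\le k$, without the third term when $l=k$. Backward elimination yields

$$v_l=-\rho(1+\mathcal O(\rho))v_{l-1}+\mathcal O(\sigma).$$

Since $\sigma=o(\rho^k)$, we obtain $|v_k|\sim\rho^k$.

Let $x$ be $\sigma$-acceptable, so that $x=x^*+\mathcal O(\sigma)$. Then $s_k\sim\rho$ and $|v_k|\sim\rho^k$. If $k\ge2$, (12) also gives $\omega_{k-1}\bar w_{k-1}=o(\rho^k)$. Hence

$$|\pi_k(s_k)|\sim\begin{cases}\rho^{2k}&\text{in the plain problem,}\\ \rho^{L_k+k}/\omega_{k-1}=\rho^{\,N-(k-1)b}&\text{in the mixed problem.}\end{cases}$$

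Both exponents are smaller than $2b$.

The variables $w_{k,j}$ occur only in the constraints of link $k$. With $g_{k,L_k+1}=0$, acceptability gives

$$g_{k,j}-s_kg_{k,j+1}=\sigma\,\partial\phi/\partial w_{k,j}=\mathcal O(\sigma^2)\qquad(1\le j\le L_k).$$

So these $g_{k,j}$ are all $\mathcal O(\sigma^2)$. By (7), $\bar w_k=\pi_k(s_k)+\mathcal O(\sigma^2)\ne0$. ■

### C. Proof of Theorem 5.1

Arrange the variables in $N$ positions, with the whole vector $s$ in the first:

$$s;\quad w_{1,1},\dots,\bar w_1;\quad v_2,w_{2,1},\dots,\bar w_2;\quad\dots;\quad v_k,w_{k,1},\dots,\bar w_k. \tag{13}$$

Use the mixed problem with $k=\lceil b\rceil-1$. The hypothesis says that $p\le N-1$.

Let $E_j$ be the coordinate subspace of the first $j$ positions, with one exception. If position $j$ holds $v_l$, where $l\ge2$, then $E_j$ is spanned by $E_{j-1}$ and the vector whose only nonzero entries are

$$v_l=\omega_{l-1},\qquad w_{l,1}=-\rho. \tag{14}$$

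The $E_j$ are nested. We claim that, for $j<N$, $x\in E_j$ implies $H^{-1}\Phi(x,\sigma)\in E_{j+1}$. We read this from (10) and (11), noting that $t_l^2Q_l$ has zero gradient wherever $v_{l+1}=0$.

- Suppose that position $j+1$ holds $v_l$. Beyond position $j$, the only partial derivatives of (11) that can be nonzero are $\omega_{l-1}s_l\bar w_{l-1}$ for $v_l$, and $-s_l\bar w_{l-1}$ for $w_{l,1}$. The matrix $H^{-1}$ maps this pair to a multiple of (14).
- Suppose that position $j$ holds $v_l$. The form $a_{l,2}$ vanishes on (14), so $w_{l,2}-s_la_{l,2}=0$ at $x$. All partial derivatives beyond $w_{l,1}$ vanish.
- In the remaining cases, position $j+1$ holds some $w_{l,i}$. Every term of (11) containing a later variable has zero derivative in that variable at $x$.

This proves the claim. The vector $d_0$ is a multiple of $H^{-1}A_0^tg(0)$, so it lies in $E_1$. By induction, every span scheme has $x_j\in E_j$. Thus $x_p\in E_{N-1}$. On this subspace $\bar w_k=0$, because mixed links have length at least 2. By Lemma 5.4, $x_p$ is not acceptable. ■

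### D. Proof of Theorem 5.2

Use the plain problem. Append $p$ coordinates to $v$, which enter only through $\frac12\|v\|^2$. Append $p$ coordinates to $w$, each constrained to be zero. Equation (10) and Lemma 5.4 remain valid.

Let $U$ be an orthogonal matrix that fixes $s$ and preserves the $v$-space and the $w$-space. Let $\hat U$ be its restriction to $(s,w)$. Indexing the constraints by these variables, consider the program with data $f(U^tx)$ and $\hat Ug(U^tx)$. These programs form a regular family as $U$ and $\rho$ vary. The information given to the scheme at $x_0=0$ does not depend on $U$.

Let $q_2,\dots,q_N$ be the columns of $U$ for positions $2,\dots,N$ of (13). By (11), the rotated function $\sigma\phi(\cdot,\sigma)$ has the form

$$\sigma\sum_ls_l+\frac\sigma2\|v\|^2+\frac12\|w\|^2+\psi(s,q_2^tx,\dots,q_N^tx),$$

where $\psi$ does not depend on $U$. Since all links are plain, $\psi$ has the following property for $j\ge1$: where its arguments beyond position $j$ vanish, its partial derivatives beyond position $j+1$ vanish.

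We choose $U$ while the scheme runs. When it produces $x_j$, for $1\le j\le p$, choose a unit vector $q_{j+1}$ in the appropriate space, orthogonal to $x_1,\dots,x_j$ and to the earlier columns. At the end, choose the remaining $q_i$ orthonormal, and orthogonal to the earlier columns and to $x_1,\dots,x_p$. The appended coordinates leave room for these choices. Complete $U$ arbitrarily.

Since $q_i^tx_j=0$ for $i>j$, the value and gradient at $x_j$ depend only on $q_2,\dots,q_{j+1}$. They can therefore be returned when requested, and they agree with the final $U$.

The coordinates of $U^tx_p$ in positions $p+1,\dots,N$ are zero. Since $p<N$, these include $\bar w_k$, so $x_p$ is not acceptable by Lemma 5.4. The variable $v_k$ has position $1+(k-1)(k+1)=k^2$. If $p<k^2$ it vanishes too, and the same lemma gives $\|x_p-x^*\|\ge\rho^k/2$. ■

*Remark 5.1:* Independent multipliers remove the obstruction, by the classical estimate of Shamanskii [9]. Apply the chord method to the primal-dual equations for $\sigma$, with the Jacobian frozen at $x_0$, its multiplier estimate, and $\rho$. This Jacobian has a bounded inverse and is accurate to $\mathcal O(\rho)$, so $p$ steps leave an error $\mathcal O(\rho^{p+1})$. Each step reduces to one solve with $H$. For $b<\frac{p+1}2$, Lemma 4.1 of [3] turns this error into $\Phi(x_p,\sigma)=\mathcal O(\rho^{p+1}/\sigma)=o(\sigma)$. This method is not a black box scheme, because it evaluates $g(x)$ and $\nabla_x\mathcal L(x,y)$ for a free $y$.

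## VI. Conclusion and future work

Table I collects the limiting orders with one factorization and $p$ steps.

**TABLE I. Limiting orders with one factorization**

| variant | $p=2$ | $p=3$ | $p=4$ | $p=6$ | $p=8$ | general $p$ |
|---|---|---|---|---|---|---|
| Taylor extrapolation [3] | 3/2 | 2 | 5/2 | 7/2 | 9/2 | $(p+1)/2$ |
| barrier, undamped | 1 | 1 | 1 | 1 | 1 | 1 |
| barrier, damped | 4/3 | 8/5 | 16/9 | 64/33 | 256/129 | $\beta_{\rm int}(p)$ |
| quadratic loss, damped or span | 3/2 | 2 | 2 | 7/3 | 3 | $\beta_{\rm ext}(p)$ |
| quadratic loss, black box | 3/2 to 2 | 2 | 2 | 7/3 to 3 | 3 | $\beta_{\rm ext}(p)$ to $k_p$ |

For $p\ge2$, damping recovers the conjectured order only for the quadratic loss, and only when $p=2$ or $3$. For large $b$, reaching order $b$ with the quadratic loss takes $(1+o(1))b^2$ black box evaluations. About $2b$ evaluations suffice when multipliers are carried.

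Three questions remain open. When $p+1<k_p^2$, our black box bounds leave a gap smaller than 1. For the barrier we have settled only damped schemes, and span or black box schemes may do better. Finally, the hard problems for the quadratic loss depend on $\rho$, and we do not know whether a single problem can force the same bounds along an entire run.

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[2] J.-P. Dussault. Numerical stability and efficiency of penalty algorithms. *SIAM Journal on Numerical Analysis*, 32(1):296–317, 1995.

[3] J.-P. Dussault. Improved asymptotic analysis for SUMT methods. *Proceedings of the Federated Conference on Computer Science and Information Systems*, 247–253, 2011.

[4] J.-P. Dussault and A. Elafia. On the convergence rate of the logarithmic barrier algorithm. *Computational Optimization and Applications*, 19(1):31–54, 2001.

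[5] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. SIAM, 1990.

[6] P. Heeman and A. Forsgren. On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming. arXiv:2507.01866, 2025.

[7] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.

[8] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Mathematical Journal*, 19:118–122, 1967.

[10] H. Woźniakowski. Generalized information and maximal order of iteration for operator equations. *SIAM Journal on Numerical Analysis*, 12:121–135, 1975.

[11] S. J. Wright and Y. Zhang. A superquadratic infeasible-interior-point method for linear complementarity problems. *Mathematical Programming*, 73:269–289, 1996.
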